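\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\Cf}{\mathsf{C}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vj}{\mathbf{j}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vP}{\mathbf{P}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Short Proofs of the Thakur--Kramer Quasi-Concavity Theorems
for Gaussian Multicast Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thakur and Kramer proved that the decode-forward (DF) rate of a real Gaussian
multicast relay channel with one source, one relay, and power-law path loss is
jointly quasi-concave in the relay position and the square of the
(non-negative) source-relay correlation coefficient. The rate therefore
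remains quasi-concave in the position when the coefficient is optimized. A
proof of a few lines is given here, for any number of destinations, any
dimension, and any path-loss exponent of at least one. The
arithmetic-geometric mean inequality describes each superlevel set by convex
constraints, so that no bordered Hessian is needed. The other four theorems of
Thakur and Kramer are also proved without derivatives. Finally, an example
with unequal fading gains shows that the cut-set rate with optimized
correlation need not be quasi-concave in the relay position.
\end{abstract}

\section{Introduction}

In a multicast relay channel (MRC), one relay helps a source deliver a common
message to several destinations. Thakur and Kramer~\cite{TK} established five
quasi-concavity theorems for the cut-set (CS), decode-forward (DF), and
quantize-forward (QF) rates of real MRCs with additive white Gaussian noise
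(AWGN). Their main result, Theorem~\ref{thm:posDF} below, implies that under
power-law path loss the relay positions supporting a given DF rate form a
convex set. We derive this theorem from the arithmetic-geometric mean
inequality, written as
\begin{align}\label{eq:amgm}
2\sqrt{uv}=\inf_{\lambda>0}\left(\frac{u}{\lambda}+\lambda v\right),
\qquad u,v\ge0.
\end{align}
(Take $\lambda=\sqrt{u/v}$ if $uv>0$, and otherwise let $\lambda$ tend to $0$
or $\infty$.) The difficulty in the theorem is a square root that couples the
correlation coefficient to the relay position. Identity~\eqref{eq:amgm}
removes this square root, and it then suffices to clear a denominator.

The effect of the relay position has been examined for rates
(e.g.,~\cite{KGG}), for coverage (e.g.,~\cite{ABC}), and for multicast at low
signal-to-noise ratio (SNR) (e.g.,~\cite{TFM11,TFM12}). The closest work
is~\cite{TK}, announced in~\cite{TKisit}, and we know of no other proof of its
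theorems. That proof applies a second-order test for quasi-concavity to
bordered Hessians, of size $3\times3$ for the position and up to $4\times4$
for the SNRs. It reaches the boundary by continuity, and it passes from
distances to positions by a composition lemma. We need none of these steps.
Our tools are classical: besides~\eqref{eq:amgm}, we use the level-set
treatment of ratios familiar from fractional
programming~\cite[Sec.~3.4]{BV} and the concavity of geometric means and
parallel sums~\cite{BV,AD}. What we add is their use in the
representations~\eqref{eq:product} and~\eqref{eq:envelope}, and an example
that answers a question left open in~\cite{TK}.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:snr} treats the
rates as functions of the SNRs. Section~\ref{sec:pos} proves the main theorem
and can be read directly after Section~\ref{sec:model}.
Section~\ref{sec:example} gives the example, and Section~\ref{sec:concl}
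summarizes. The Appendix proves the concavity rules used in
Section~\ref{sec:snr}. Theorems~1--5 are numbered as in the arXiv version
of~\cite{TK}.

\section{Model and Information Rates}\label{sec:model}

\subsection{Model}

The source $s$ and the relay $r$ send real symbols $X_s$ and $X_r$ with
average powers at most $P_s$ and $P_r$. The relay and the destinations
$j=1,\ldots,N$, $N\ge1$, observe
\begin{align*}
Y_r&=a_{s,r}X_s+Z_r\\
Y_j&=a_{s,j}X_s+a_{r,j}X_r+Z_j
\end{align*}
where the noise terms are independent standard Gaussian variables. With
$\SNR_{u,v}=a_{u,v}^2P_u$, we abbreviate
\begin{align*}
x_j=\SNR_{s,j},\qquad y_j=\SNR_{r,j},\qquad z=\SNR_{s,r}
\end{align*}
and collect these $2N+1$ numbers in a vector $\vS$. Its entries are positive
unless stated otherwise. The correlation coefficient of $X_s$ and $X_r$ is
$\rho$. A negative $\rho$ never does better than $|\rho|$ in the rates below,
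so, as in~\cite{TK}, we take $0\le\rho\le1$. We write $t=\rho^2$.

\subsection{Information Rates}

Let $\Cf(\gamma)=\frac12\log_2(1+\gamma)$ and
\begin{align}
f_j&=x_j+y_j+2\sqrt{t\,x_jy_j}\\
g_j&=(1-t)(x_j+z)\\
g^*&=(1-t)z\\
h_j&=x_j+\frac{y_jz}{1+x_j+y_j+z}.
\end{align}
The rates studied in~\cite{TK} are the following multicast versions of the
bounds of Cover and El~Gamal~\cite{CEG}. For our purposes the formulas are
definitions.
\begin{itemize}
\item CS Rate:
$R_{CS}(\rho,\vS)=\Cf\big(\min_j\min(f_j,g_j)\big)$.
\item DF Rate:
$R_{DF}(\rho,\vS)=\Cf\big(\min_j\min(f_j,g^*)\big)$.
\item QF Rate:
$\widetilde R_{QF}(\vS)=\Cf\big(\min_j h_j\big)$.
\end{itemize}

A function $F$ on a convex set, possibly taking the value $+\infty$, is
\emph{quasi-concave} if every superlevel set $\{F\ge\gamma\}$ is convex. The
rates are non-negative, so for them only the levels $\Cf(\gamma)$ with
$\gamma>0$ need checking. A rate is at least $\Cf(\gamma)$ exactly when every
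term in its minimum is at least $\gamma$. Since intersections of convex sets
are convex, a rate is quasi-concave whenever all of these terms are.

\section{Quasi-Concavity in SNRs and $\rho^2$}\label{sec:snr}

\subsection{CS Rate}

We write each of $f_j$, $g_j$, and $g^*$ as a product of two non-negative
concave functions. This gives somewhat more than quasi-concavity.

\begin{Lemma}\label{lem:snr}
Each of $f_j$, $g_j$, and $g^*$ is concave in $\rho$ and in $\vS$ separately,
and its square root is jointly concave in $(t,\vS)$.
\end{Lemma}
\begin{IEEEproof}
We repeatedly use that the geometric mean of two non-negative concave
functions is concave (Lemma~\ref{lem:rules}, Part~\ref{part:gm}, in the
Appendix).

For fixed $\vS$, the function $f_j$ is affine in $\rho$, while $g_j$ and $g^*$
are positive multiples of $1-\rho^2$. For fixed $\rho$, all three are linear
in $\vS$ apart from the concave term $2\rho\sqrt{x_jy_j}$.

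For the joint statement, $\sqrt{g_j}$ and $\sqrt{g^*}$ are geometric means of
non-negative affine functions of $(t,\vS)$. Next, $p_j=x_jy_j/(x_j+y_j)$ is
concave by Lemma~\ref{lem:rules}, Part~\ref{part:par}, and
\begin{align}\label{eq:product}
f_j=\sqrt{x_j+y_j}\,\left(\sqrt{x_j+y_j}+2\sqrt{t\,p_j}\right).
\end{align}
Both factors are non-negative and concave in $(t,\vS)$, and hence so is their
geometric mean $\sqrt{f_j}$.
\end{IEEEproof}

\begin{Theorem}\label{thm:snrCS}
For $0\le\rho\le1$ and positive $\vS$, the rate $R_{CS}(\rho,\vS)$ is concave
in $\rho$ and in $\vS$ separately, and jointly quasi-concave in
$(\rho^2,\vS)$.
\end{Theorem}
\begin{IEEEproof}
The separate concavity in Lemma~\ref{lem:snr} survives taking the minimum and
applying $\Cf$ (Lemma~\ref{lem:rules}, Parts~\ref{part:inf}
and~\ref{part:C}). For $\gamma>0$, the sets $\{f_j\ge\gamma\}$ and
$\{g_j\ge\gamma\}$ are superlevel sets of the concave functions $\sqrt{f_j}$
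and $\sqrt{g_j}$ of $(t,\vS)$, so they are convex.
\end{IEEEproof}

\subsection{DF Rate}

\begin{Theorem}\label{thm:snrDF}
Theorem~\ref{thm:snrCS} also holds for $R_{DF}(\rho,\vS)$.
\end{Theorem}
\begin{IEEEproof}
Replace $g_j$ by $g^*$ in the preceding proof.
\end{IEEEproof}

\begin{Corollary}
For fixed non-zero channel gains, the CS and DF rates are quasi-concave in
$(\rho^2,\vP)$, where $\vP=(P_s,P_r)$ is positive and $0\le\rho\le1$.
\end{Corollary}
\begin{IEEEproof}
The map $(t,\vP)\mapsto(t,\vS)$ is linear, so preimages of convex sets are
convex.
\end{IEEEproof}

\subsection{QF Rate}

\begin{Theorem}\label{thm:snrQF}
For fixed $x_1,\ldots,x_N\ge0$, the rate $\widetilde R_{QF}(\vS)$ is
quasi-concave in the non-negative variables $(y_1,\ldots,y_N,z)$.
\end{Theorem}
\begin{IEEEproof}
Put $\delta=\gamma-x_j$. If $\delta\le0$, then $h_j\ge\gamma$ everywhere. If
$\delta>0$, then $h_j\ge\gamma$ reads $z(y_j-\delta)\ge\delta(1+x_j+y_j)$,
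that is,
\begin{align*}
y_j>\delta\quad\text{and}\quad
z\ge\delta+\frac{\delta(1+\gamma)}{y_j-\delta}.
\end{align*}
This is the region above the graph of a convex function of $y_j$, and is thus
convex.
\end{IEEEproof}

\section{Quasi-Concavity in Relay Position}\label{sec:pos}

Fix the powers, the source position $\vs\in\mathbb{R}^d$, and the destination
positions $\vj\ne\vs$. The relay position $\vr$ ranges over $\mathbb{R}^d$.
The path-loss model is
$\SNR_{u,v}=\xi_{u,v}P_u/\|\mathbf{u}-\mathbf{v}\|^\alpha$ with fixed fading
gains $\xi_{u,v}>0$. Thus the $x_j$ are constants and
\begin{align}
y_j=\frac{k_j}{\|\vr-\vj\|^\alpha},\qquad
z=\frac{k_0}{\|\vr-\vs\|^\alpha}
\end{align}
where $k_j=\xi_{r,j}P_r$ and $k_0=\xi_{s,r}P_s$ are positive. We assume
$\alpha\ge1$, which includes the range $\alpha\ge2$ of~\cite{TK} and makes
both denominators convex in $\vr$.

If the relay coincides with another node, we set $f_j=+\infty$ at $\vr=\vj$
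and $g_j=g^*=+\infty$ at $\vr=\vs$. The rates, now written
$R_{CS}(\rho,\vr)$ and $R_{DF}(\rho,\vr)$, are finite and continuous in $\rho$
for every $\vr$. We denote their maxima over $0\le\rho\le1$ by $R_{CS}(\vr)$
and $R_{DF}(\vr)$. Let $[w]^+=\max(w,0)$.

\subsection{CS Rate}

The next lemma serves both the CS and the DF rate.

\begin{Lemma}\label{lem:pos}
For $\alpha\ge1$, the function $f_j$ is quasi-concave in
$(t,\vr)\in[0,1]\times\mathbb{R}^d$.
\end{Lemma}
\begin{IEEEproof}
Identity~\eqref{eq:amgm} with $u=x_j$ and $v=ty_j$ gives
\begin{align}\label{eq:envelope}
f_j=\inf_{\lambda>0}\left(x_j+\frac{x_j}{\lambda}
+\frac{k_j(1+\lambda t)}{\|\vr-\vj\|^\alpha}\right).
\end{align}
The last fraction is positive. Hence $f_j\ge\gamma$ if and only if
\begin{align}\label{eq:dest}
\left[\gamma-x_j-\frac{x_j}{\lambda}\right]^+\|\vr-\vj\|^\alpha
\le k_j(1+\lambda t)
\end{align}
for all $\lambda>0$; at $\vr=\vj$ both conditions hold. For each $\lambda$,
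the left side of~\eqref{eq:dest} is convex in $(t,\vr)$ and the right side is
affine. So $\{f_j\ge\gamma\}$ is an intersection of convex sets.
\end{IEEEproof}

\begin{Theorem}\label{thm:posCS}
For $\alpha\ge1$ and each fixed $\rho\in[0,1]$, the rate $R_{CS}(\rho,\vr)$ is
quasi-concave in $\vr$.
\end{Theorem}
\begin{IEEEproof}
Lemma~\ref{lem:pos} covers $f_j$. For fixed $\rho$, the term $g_j$ is a
non-increasing function of $\|\vr-\vs\|$, so each of its superlevel sets is a
ball (possibly of radius zero) or all of $\mathbb{R}^d$.
\end{IEEEproof}

\subsection{DF Rate}

We arrive at the main theorem. The two remaining steps, which handle $g^*$ and
the maximum over $\rho$, are those of~\cite{TK} expressed in terms of sets.

\begin{Theorem}\label{thm:posDF}
For $\alpha\ge1$ and $0\le\rho\le1$, the rate $R_{DF}(\rho,\vr)$ is jointly
quasi-concave in $(\rho^2,\vr)\in[0,1]\times\mathbb{R}^d$. The optimized rate
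$R_{DF}(\vr)$ is quasi-concave on $\mathbb{R}^d$.
\end{Theorem}
\begin{IEEEproof}
Let $\gamma>0$. The condition $g^*\ge\gamma$ is the convex constraint
\begin{align}\label{eq:src}
\gamma\,\|\vr-\vs\|^\alpha\le k_0(1-t).
\end{align}
Together with Lemma~\ref{lem:pos}, this shows that the pairs $(t,\vr)$ with
$R_{DF}(\sqrt t,\vr)\ge\Cf(\gamma)$ form a convex set. Its image under the
projection $(t,\vr)\mapsto\vr$ is $\{\vr:R_{DF}(\vr)\ge\Cf(\gamma)\}$, which
is therefore convex too.
\end{IEEEproof}

\section{CS Rate with Optimized Correlation}\label{sec:example}

Whether $R_{CS}(\vr)$ is quasi-concave was left open
in~\cite[Sec.~IV-A]{TK}, where numerical evidence against joint
quasi-concavity in $(\rho^2,\vr)$ is reported. Both properties can fail with a
single destination on a line.

\begin{Proposition}\label{prop:example}
Let $N=d=1$, $\alpha=2$, and $P_s=P_r=1$. Place the source at $0$ and the
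destination at $1$, and take $\xi_{s,1}=10^4$, $\xi_{s,r}=100$, and
$\xi_{r,1}=1$. Then $R_{CS}(\vr)$ is not quasi-concave in $\vr$, and
$R_{CS}(\rho,\vr)$ is not quasi-concave in $(\rho^2,\vr)$.
\end{Proposition}
\begin{IEEEproof}
Here $x_1=10^4$. We test the level $\gamma=10100$ at three positions.
\begin{itemize}
\item At $\vr=0.1$ we have $y_1>1$ and $z=10^4$. The choice $\rho=1/2$ gives
$f_1>10101$ and $g_1=15000$.
\item At $\vr=0.9$ we have $y_1=100$ and $z>100$. The choice $\rho=0$ gives
$f_1=10100$ and $g_1>10100$.
\item At $\vr=0.5$ we have $f_1=10004+400\rho$ and $g_1=10400(1-\rho^2)$. Thus
$f_1\le10084$ if $\rho\le1/5$, and $g_1\le9984$ if $\rho\ge1/5$.
\end{itemize}
The set $\{\vr:R_{CS}(\vr)\ge\Cf(\gamma)\}$ contains $0.1$ and $0.9$ but not
$0.5$, so it is not convex. It is the projection of the corresponding
superlevel set in $(t,\vr)$, which cannot be convex either.
\end{IEEEproof}

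The example uses unequal fading gains, as the model of~\cite{TK} allows. It
does not decide the special case in which all $\xi_{u,v}$ are equal.

\section{Conclusions}\label{sec:concl}

For real AWGN MRCs with path-loss exponent $\alpha\ge1$, a positive target DF
rate is equivalent to the convex constraints~\eqref{eq:dest}
and~\eqref{eq:src} on $(\rho^2,\vr)$. This proves quasi-concavity in the relay
position (Theorem~\ref{thm:posDF}). The CS rate has the same property for each
fixed $\rho\in[0,1]$ (Theorem~\ref{thm:posCS}), but with unequal fading gains
it can lose the property when $\rho$ is optimized
(Proposition~\ref{prop:example}).

\appendix[Concave Functions]

The following rules are standard; see~\cite[Ch.~3]{BV}. The minimum formula in
the proof of Part~\ref{part:par} is the scalar case of the variational formula
for parallel sums; see~\cite{AD}.

\begin{Lemma}\label{lem:rules}
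The following functions are concave:
\begin{enumerate}
\item the pointwise infimum of a non-empty family of non-negative concave
functions;\label{part:inf}
\item $\sqrt{uv}$, where $u$ and $v$ are non-negative concave
functions;\label{part:gm}
\item $xy/(x+y)$ on $x,y>0$;\label{part:par}
\item $\Cf(u)$, where $u$ is a non-negative concave function.\label{part:C}
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
The region below the graph of an infimum is the intersection of the regions
below the individual graphs, which proves Part~\ref{part:inf}.
Part~\ref{part:gm} follows from Part~\ref{part:inf} and~\eqref{eq:amgm}.
Completing the square gives
\begin{align*}
\frac{xy}{x+y}=\min_{\theta\in\mathbb{R}}
\left(\theta^2x+(1-\theta)^2y\right)
\end{align*}
with the minimum at $\theta=y/(x+y)$, so Part~\ref{part:par} also follows from
Part~\ref{part:inf}. Part~\ref{part:C} holds because $\Cf$ is increasing and
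concave.
\end{IEEEproof}

\end{document}
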